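# THE WORST-CASE COST OF GIBBS PARTITION FUNCTION ESTIMATION WITH SAMPLERS THAT REMEMBER FEW ROWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a second-order Gibbs random field is generated row by row, the exact law of the next pixel depends only on the current and previous rows. We show that no fixed truncation of these rows gives a good importance sampler for all fields. For every sufficiently large alphabet size $R$, and all $r$ and $s$, we construct a homogeneous field with the following property. At low temperatures, every raster-scan sampler that sees $s$ previous rows, and $r$ columns on each side, needs
$$\exp\{MN[\ln R-O((\ln R)^{2/3})]/s\}$$
samples to estimate the partition function on a large $M\times N$ grid. The field depends on $r$ and $s$, but the bound does not depend on $r$. For $s=1$, the exponent is asymptotically that of exhaustive summation. An explicit sampler achieves the exponent $(1/s+2/(r+1))\ln R$ on every field, so the bound is sharp for wide windows and large alphabets. The main tool is a version of Behrend's construction that can be checked locally over a fixed alphabet.

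## 1. INTRODUCTION

Likelihood calculations for a *Gibbs random field* (GRF) require its partition function. Potamianos and Goutsias [1], [2] estimate this quantity by importance sampling from a *mutually compatible* GRF (MC-GRF), or Markov mesh, which generates each pixel from three earlier neighbors. They measure the cost by an exponent per site. They prove that this exponent can approach the brute-force value $\ln R$ for independent uniform pixels, and they report that a fitted MC-GRF keeps it near zero on a variety of models, even at low temperatures.

The natural way to improve the method is to let each pixel see more of the previous row, since the whole of that row would give an exact sampler. Several results support this approach. The entropy of an equilibrium state equals the conditional entropy of a row given the previous one [3], [4]. Under strong spatial mixing, truncating the row causes an exponentially small error in this entropy [5]. Such truncations are also used numerically [6], [7]. On the negative side, the memory needed for an *exact* autoregressive representation is determined in [8], which leaves open what is needed at finite accuracy. We know of no earlier lower bound on the exponent that, for a fixed alphabet, stays away from zero as the window widens.

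In this paper we prove such a bound, with the optimal leading constant for large alphabets. Even for arbitrarily wide windows, the worst-case exponent is about $(\ln R)/s$, where $s$ is the number of previous rows in the window. The worst case is thus governed by rows that the Markov property would suggest discarding.

Section 2 fixes the notation. In Section 3, we state the lower bound and prove two upper bounds which delimit it. In Section 4, we construct a counter whose increment is invisible in any single row, although it cannot be altered without detection. This builds on the convexity argument of Behrend [9], as used to obtain graphs with unique paths in [10], [11]. In Section 5, we embed the counter in a homogeneous GRF and prove the lower bound. Section 6 contains our conclusions.

## 2. THE GRF MODEL AND ITS UNILATERAL APPROXIMATIONS

Let $\Lambda=\{(i,j):1\le i\le M,\ 1\le j\le N\}$, with rows numbered downwards, and let $E$ be an alphabet of $R\ge2$ symbols. The *square* of a site $(i,j)$ consists of $(i,j)$, $(i-1,j)$, $(i-1,j-1)$ and $(i,j-1)$. A function $u:E^4\to\mathbb R$ and a temperature $T>0$ define the homogeneous second-order GRF
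$$\pi(\mathbf h)=\frac1Z e^{-U(\mathbf h)/T},\qquad U(\mathbf h)=\sum_{i=2}^M\sum_{j=2}^N u(h_{ij},h_{i-1,j},h_{i-1,j-1},h_{i,j-1}).\tag{1}$$
Its local transfer function $e^{-u/T}$ is positive and finite.

For integers $r,s\ge1$, the *window* of a site $v=(i,j)$ is
$$W_v=\{(k,l)\in\Lambda: i-s\le k<i,\ |l-j|\le r\}\ \cup\ \{(i,l)\in\Lambda: j-r\le l<j\}.$$
We denote by $\Delta_{r,s}$ the class of probability mass functions
$$P(\mathbf h)=\prod_{v\in\Lambda}\tau_v(h_v\mid \mathbf h_{W_v}),\tag{2}$$
where each $\tau_v$ is a positive conditional probability. These kernels may depend arbitrarily on $v,u,T,M$ and $N$, and we do not charge for computing them. All MC-GRF's of [1] belong to $\Delta_{1,1}$. The class (2) also contains every raster-scan neural sampler whose receptive field lies in $W_v$.

Given independent samples $\mathbf H_1,\dots,\mathbf H_K$ from $P$, the estimator of $Z$ and its complexity exponent are [1]
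$$Z_P(K)=\frac1K\sum_{k=1}^K\frac{e^{-U(\mathbf H_k)/T}}{P(\mathbf H_k)},\qquad D_{IS}(\pi,P)=\frac1{MN}\ln\sum_{\mathbf h}\frac{\pi(\mathbf h)^2}{P(\mathbf h)}.\tag{3}$$
By Chebyshev's inequality, $O(e^{MND_{IS}})$ samples give any fixed relative accuracy and confidence. We set
$$D_{r,s}(u,T)=\limsup_{M,N\to\infty}\ \inf_{P\in\Delta_{r,s}}D_{IS}(\pi,P).$$
The uniform distribution shows that $D_{r,s}\le\ln R$. Throughout, $\mathcal H$ denotes Shannon entropy in natural units.

## 3. THE COMPUTATIONAL COMPLEXITY OF UNILATERAL IMPORTANCE SAMPLING

A large variance does not by itself imply that many samples are necessary [12]. Our main result therefore bounds both quantities.

**Theorem 1:** There is an absolute constant $C$ with the following property. Let $r,s\ge1$, and let $R$ be large enough that
$$a=\frac{\ln R-C(\ln R)^{2/3}}{s}$$
is positive. Then there exist $u:E^4\to\mathbb R$ and $T_0>0$, depending on $R,r,s$, such that for every fixed $0<T\le T_0$:

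(i) $D_{r,s}(u,T)\ge a$.

(ii) For any choice of $P\in\Delta_{r,s}$ and $K\le e^{aMN}$ on each grid, $Z_P(K)/Z\to0$ in probability as $M,N\to\infty$.

For every $R\ge2^{35}$, the same statement holds with $a=1/(3s)$.

The proof occupies Sections 4 and 5. We first show that the factor $1/s$ is correct. The argument averages over grids of cutsets, in the spirit of cutset coding [13].

**Theorem 2:** For every $u$, $T$, $r$ and $s$, there is a $P\in\Delta_{r,s}$ such that, for all $\mathbf h$,
$$\ln\frac{\pi(\mathbf h)}{P(\mathbf h)}\le\Big[\Big(\frac1s+\frac2{r+1}\Big)MN+O(rM+sN)\Big]\ln R.$$

*Proof:* A *box* is a rectangle with $s+1$ rows and $r+1$ columns. Its *body* consists of its last $s$ rows, and its *interior* $B^\circ$ is obtained by removing its perimeter. The body contains $r+2s-1$ perimeter sites. For a box $B\subset\Lambda$, put
$$p_B(\mathbf h)=R^{-(r+2s-1)}\,\pi(\mathbf h_{B^\circ}\mid\mathbf h_{\Lambda\setminus B^\circ}).$$
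This depends only on $\mathbf h_B$, and is a conditional distribution of the body given the top row. Factor it in raster order into single-site kernels $p_{B,v}$. Each of these conditions only on sites of $W_v$. For boxes not contained in $\Lambda$, put $p_{B,v}=1/R$.

Let $\tau_v$ be the average of $p_{B,v}$ over the $s(r+1)$ boxes whose body contains $v$. By concavity of the logarithm,
$$\ln P(\mathbf h)\ge\frac1{s(r+1)}\sum_{B\subset\Lambda}\ln p_B(\mathbf h)-O(rM+sN)\ln R.$$
Divide the boxes into $sr$ classes, according to their top left corner modulo $(s,r)$. Within a class, the interiors are conditionally independent given all remaining sites. The product of their conditional probabilities is therefore at least $\pi(\mathbf h)$. There are at most $MN$ boxes, so
$$\sum_{B\subset\Lambda}\ln p_B(\mathbf h)\ge sr\ln\pi(\mathbf h)-MN(r+2s-1)\ln R.$$
Since $\ln\pi(\mathbf h)\le0$, the result follows. ∎

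Theorems 1 and 2 give
$$\frac{\ln R-C(\ln R)^{2/3}}{s}\ \le\ \lim_{r\to\infty}\ \sup_{u,T}D_{r,s}(u,T)\ \le\ \frac{\ln R}{s}.\tag{4}$$
The next theorem shows that the energy in Theorem 1 must depend on $r$. Cooling one fixed model does not suffice.

**Theorem 3:** For every fixed $u$, we have $\sup_T D_{r,1}(u,T)\to0$ as $r\to\infty$.

*Proof:* Cut $\Lambda$ into vertical strips of $r+1$ columns, the last possibly narrower. Delete from (1) the terms, at most $MN/(r+1)$ in number, that meet two strips. The resulting distribution $P_T$ has independent strips, each a Markov chain of rows, so $P_T\in\Delta_{r,1}$. Writing $\pi_T$ for (1), we have
$$\frac1{MN}\ln\frac{\pi_T(\mathbf h)}{P_T(\mathbf h)}\le\frac{\max u-\min u}{(r+1)T}.\tag{5}$$
The usual thermodynamic limit
$$\varphi(T)=\lim_{M,N\to\infty}\frac1{MN}\ln\sum_{\mathbf h}e^{-(U(\mathbf h)-\min U)/T}$$
is nonnegative and nondecreasing in $T$. Given $\varepsilon>0$, choose $T_1$ with $\varphi(T_1)-\varphi(0^+)<\varepsilon$. Then take $r$ so large that the right side of (5) is below $\varepsilon$ at $T_1$.

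For $T\ge T_1$, use $P_T$. For $T<T_1$, use $P_{T_1}$, noting that
$$\ln\frac{\pi_T(\mathbf h)}{\pi_{T_1}(\mathbf h)}\le MN[\varphi(T_1)-\varphi(T)+o(1)].$$
In both cases $D_{r,1}(u,T)\le2\varepsilon$. ∎

## 4. A COUNTER WITH A HIDDEN INCREMENT

Behrend's argument [9] rests on a simple fact: if $n$ vectors have sum $nb$ and their squared norms have sum $n|b|^2$, then they all equal $b$. Its usual implementation avoids carries by letting the digits grow with $n$. We need fixed digits, unbounded $n$, and a rule involving only adjacent digits. We obtain these by squaring each digit of the increment *after* the incoming carry has been added, and accumulating the squares in a larger base.

Fix $q\ge2$ and $d\ge1$, and put
$$Q=2q,\qquad S=3dQ^2,\qquad G=\{0,\dots,Q-1\}^d\times\{0,\dots,S-1\}.$$
A *word* is an element $(x_j,z_j)_{j=1}^L$ of $G^L$. An *increment* is a sequence $b=(b_j)_{j=1}^L$ with $b_j\in\{0,\dots,q-1\}^d$. A *step* with increment $b$ takes $(x,z)$ to $(x',z')$ if, for $1\le j\le L$,
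$$y_j=2b_j+c_j,\tag{6a}$$
$$x'_j+Qc_{j+1}=x_j+y_j,\tag{6b}$$
$$z'_j+S\kappa_{j+1}=z_j+|y_j|^2+\kappa_j.\tag{6c}$$
Here $|\cdot|$ is the Euclidean norm. The *carries* $c_j\in\{0,1\}^d$ and $\kappa_j\in\{0,1\}$ are required to vanish at $j=1$ and $j=L+1$.

The coordinates of $y_j$ lie in $[0,Q)$, and $|y_j|^2+\kappa_j<S$. Hence the two symbols $(x_j,z_j)$ and $(x_j',z_j')$ determine $b_j$ and the incoming and outgoing carries at position $j$, whenever (6) is solvable there. When one word is written above the other, being a step is therefore a condition on $2\times2$ squares, together with the two end conditions.

A step adds $2\sum_jQ^{j-1}b_j$ to $\sum_jQ^{j-1}x_j$, and adds $\sum_jS^{j-1}|y_j|^2$ to $\sum_jS^{j-1}z_j$. In particular, given $b$, either word determines the other.

A *run* of length $n\ge1$ is a sequence of $n$ consecutive steps. It is *steady* if all its steps have the same increment.

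**Lemma 1:** If a run has the same length, first word and last word as a steady run, then the two runs coincide.

*Proof:* Let the steady run have increment $b$. Mark the other run by tildes, and index the steps by $t$. Define
$$\bar y_j=\sum_t(\tilde y_j^t-y_j^t),\qquad \bar c_j=\sum_t(\tilde c_j^t-c_j^t),\qquad \bar b_j=\sum_t(\tilde b_j^t-b_j),$$
$$F_j=\sum_t\big(|\tilde y_j^t|^2-|y_j^t|^2\big),\qquad V_j=\sum_t\|\tilde b_j^t-b_j\|_1.$$
Summing (6a) and (6b) over $t$ gives $\bar y_j=2\bar b_j+\bar c_j$ and $\bar y_j=Q\bar c_{j+1}$. Thus $\bar y_L=0$, and $\bar y_j=Q(\bar y_{j+1}-2\bar b_{j+1})$ for $j<L$. It follows that
$$\|\bar y_j\|_1\le2\sum_{k>j}Q^{k-j}V_k.\tag{7}$$
The runs also have the same first and last $z$, so
$$\sum_jS^jF_j=0.\tag{8}$$

Let $\beta$ be a coordinate of $b_j$, and put $g(y)=(y-2\beta)(y-2\beta-1)$. This vanishes at the corresponding coordinate of $y_j^t$, whichever carry arrives. For every integer $\tilde\beta$ and $c\in\{0,1\}$, we have $g(2\tilde\beta+c)\ge2|\tilde\beta-\beta|$. Moreover,
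$$g(\tilde y)-g(y)=\tilde y^2-y^2-(4\beta+1)(\tilde y-y),\qquad 0<4\beta+1<2Q.$$
Since $\beta$ does not depend on $t$, summing over steps and coordinates gives
$$F_j\ge2V_j-2Q\|\bar y_j\|_1.$$
We substitute this in (8), apply (7), and exchange the sums:
$$0\ \ge\ 2\sum_kS^kV_k\Big[1-2Q\sum_{i\ge1}(Q/S)^i\Big]=2\Big[1-\frac{2Q^2}{S-Q}\Big]\sum_kS^kV_k.$$
The last bracket is positive, so every $V_k$ is zero. The two runs have the same first word and the same increments, and hence coincide. ∎

Steady runs are also numerous, so that one word reveals little about the increment.

**Lemma 2:** Let $\lambda=\lfloor\log_2n\rfloor+1$ and $L\ge2\lambda$. The number of steady runs of length $n$ lies between $(|G|q^d)^{L-2\lambda}$ and $(|G|q^d)^L$.

*Proof:* A steady run determines, and is determined by, its first word and its increment. This gives the upper bound.

For the lower bound, choose both freely in the first $L-2\lambda$ positions, and set them to zero elsewhere. Apply (6) $n$ times with $c_1=0$ and $\kappa_1=0$. We must check that no carry leaves position $L$.

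At each of the last $2\lambda$ positions, and in each coordinate, the total outgoing $c$-carry is at most $1/Q$ times the total incoming one. The totals are at most $n<2^\lambda$, so no $c$-carry reaches the last $\lambda$ positions. In those positions $y_j=0$ at all times, and the same argument applied to $\kappa$ gives $\kappa_{L+1}=0$. ∎

**Remark:** Lemma 1 also shows that the entropy formula of [3], [4] does not extend to all stationary Markov fields with hard constraints. Take $d=1$ and $q=2$, so that $|G|=192$. Choose a bi-infinite word and increment with independent uniform entries. Almost surely the carries are well defined, because positions whose outgoing carry ignores the incoming one occur arbitrarily far to the left. Given $b$ and the symbols to the left of $j$, (6) permutes the symbol at $j$. The next word is therefore again uniform and independent of $b$, and repeating the step defines a stationary field.

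The proof of Lemma 1 only requires the two runs to have equal end carries. So every rectangle of this field is determined by its perimeter, and the field is Markov with entropy zero. Nevertheless, a pixel has entropy $\ln2$ given the entire previous row and all pixels to its left, since these are independent of $b_j$.

## 5. A GRF MODEL THAT ATTAINS THE LOWER BOUND

We run many copies of each counter far apart. One copy displays its increment and is forced to be steady. The other copies are compared with it only at the beginning and at the end, which by Lemma 1 forces them to follow it throughout. A sampler that cannot see the displayed increment has to guess it again at every step.

Fix $m\ge2$, put $m'=m^2+2m$, and define
$$R_0=2^8mm'|G|^{m+1},\qquad a_0=\frac{m(m-1)\,d\ln q}{(m+2)\,s}.\tag{9}$$
We shall prove (i) and (ii) of Theorem 1 for every $R\ge R_0$ and every $0<a<a_0$. Below, $L$ is a large multiple of $s$. The alphabet will not depend on $L$.

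**The layout.** We use diagonal signals to enforce square cells, a standard device in tiling theory, and we select the size of the cells through the energy. A *ruler* assigns four bits $(\rho,\gamma,\delta,\zeta)$ to each site, subject to
$$\rho_{ij}=\rho_{i,j-1},\qquad\gamma_{ij}=\gamma_{i-1,j},\qquad\delta_{ij}=\delta_{i-1,j-1},\tag{10a}$$
$$\rho_{ij}+\gamma_{ij}+\delta_{ij}\ne2,\qquad\zeta_{ij}-\zeta_{i,j-1}=\delta_{ij}-\gamma_{ij}.\tag{10b}$$
On $\mathbb Z^2$, a ruler marks a set $A_\rho$ of rows, a set $A_\gamma$ of columns, and a set $A_\delta$ of values of $i-j$.

Suppose that at least two columns are marked. The rule for $\zeta$ forces $A_\delta\ne\emptyset$. The first rule in (10b) gives $A_\gamma+A_\delta\subset A_\rho$, $A_\rho-A_\gamma\subset A_\delta$ and $A_\rho-A_\delta\subset A_\gamma$. After a translation, all three sets contain $0$. They are then equal and closed under subtraction, so they equal $\ell\mathbb Z$ for some *period* $\ell\ge1$. Every period occurs, since the $\gamma$ and $\delta$ marks in a row then either coincide or alternate. Consequently, the spatial average of
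$$f_k=1-2k\gamma+k^2\gamma\rho\tag{11}$$
is $(1-k/\ell)^2$ for a ruler of period $\ell$. It is $1$ for a ruler with at most one marked column.

A *layout* consists of two rulers, the second denoted by primes, and labels $I\in\{1,\dots,m'\}$ and $J\in\{1,\dots,m\}$. The label $I$ is constant along rows, the label $J$ is constant along columns, and
$$I_{ij}\equiv I_{i-1,j}+\rho_{i-1,j}\pmod{m'},\qquad J_{ij}\equiv J_{i,j-1}+\gamma_{i,j-1}\pmod m.$$
A layout on $\mathbb Z^2$ is *regular* if its rulers have periods $L$ and $s$, respectively.

A regular layout divides the plane into $L\times L$ *cells*, whose last row, last column and main diagonal are marked. The labels group the cells into *blocks*, each made of $m'$ horizontal *bands* of $m$ cells. A block has $n_B=m^2(m+2)L^2$ sites. The bands with $m<I\le m^2+m$ are *working bands*. Their rows with $\rho'=1$ are *step rows*, and a block has $n=m^2L/s$ of them.

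**The data.** Each site also carries registers $w^0,w^1,\dots,w^m\in G$. A *valid filling* of a block is an assignment of these registers that obeys three rules.

(a) In a step row, for each cell and each $k\ge1$, the word in register $k$ follows from the word above it by a step. In all other rows, except the first row of the block, $w^1,\dots,w^m$ are copied from above.

(b) For $1\le k\le m$, in the bands $I=k$ and $I=m^2+m+k$, the register $w^0$ is constant along each row of the block, and equals $w^k$ wherever $\delta=1$.

(c) Throughout the working bands, $w^0$ is constant along each column. At position $j$ of a step row in a cell with $J=k$, it equals $(b_j,0)$, where $b$ is the increment used there by register $k$.

**Lemma 3:** Valid fillings correspond bijectively to $m$-tuples of steady runs of length $n$. The $k$th run appears in register $k$ in every column of cells.

*Proof:* By (a), register $k$ performs a run in each column of cells. By (c), the run in column $J=k$ is steady. By (b), row $j$ of band $k$ equates position $j$ of the first words of all these runs. Band $m^2+m+k$ does the same for their last words. Lemma 1 shows that the runs coincide, and (b) and (c) then determine $w^0$. Conversely, any $m$ steady runs give a valid filling in this way. ∎

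**The energy.** The layout in the square of a site tells whether the site is in the first row or column of a block, or in the first or last column of a cell. It also identifies step rows and the bands of the site and of its upper neighbor. Hence (a)–(c) amount to one test on each square. In a regular layout, the test at a site reads registers only in that site's own block. We apply the same test to all squares, whatever their layout.

The layout and data together use $R_0$ symbols. Call a square *defective* if it violates a layout rule, fails the test, or contains one of the $R-R_0$ unused symbols. Unused symbols are treated as unmarked in (11). With $\chi$ the indicator of a defective square, we set
$$u=f_L+f'_s+\Omega\chi,\tag{12}$$
where $f_L$ is evaluated on the first ruler and $f_s'$ on the second, both at the site $(i,j)$.

A *perfect block* of $\mathbf h\in E^\Lambda$ is a rectangle with two properties. First, its enlargement by one site on each side lies in $\Lambda$ and carries part of a regular layout in which the rectangle is a block. Second, its filling is valid.

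Distinct rectangles with the first property are disjoint, because the marks and labels determine the position of a site in its block. Replacing the filling of a perfect block by another valid filling changes neither $U$ nor the set of perfect blocks. We therefore have the following property of $\pi$:

(∗) Given the layout, the set of perfect blocks, and all symbols outside them, the fillings of the perfect blocks are independent and uniform.

**Lemma 4:** Fix $L$ and $\eta>0$. Let $\mathcal C$ be the set of realizations in which perfect blocks cover at least $(1-\eta)MN$ sites. There exist $\Omega$ and $T_0>0$ such that $\pi(\mathcal C)\to1$ as $M,N\to\infty$, for every $0<T\le T_0$.

*Proof:* We claim that, for some $\Omega$ and $\theta>0$, every $\mathbf h$ with $U(\mathbf h)\le\theta MN$ belongs to $\mathcal C$ once $M$ and $N$ are large.

Otherwise, for each integer $k\ge1$ there is a counterexample with $\Omega=k$, $\theta=1/k$ and $M,N\ge k$. Extend it arbitrarily to $\mathbb Z^2$, and move a uniformly chosen site of $\Lambda$ to the origin. A subsequence of the resulting laws converges weakly to a stationary law $\nu$. Since $f_L+f'_s$ is bounded, we obtain
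$$\mathbf E_\nu[\chi]=0,\qquad\mathbf E_\nu[f_L+f_s']\le0.$$
Thus $\nu$-almost every realization is free of defects. By the discussion of (11), its spatial average of $f_L+f_s'$ is nonnegative, and vanishes only if its layout is regular. By stationarity and bounded convergence, this average has mean $\mathbf E_\nu[f_L+f_s']$. The layout is therefore almost surely regular, and the origin almost surely lies in a perfect block. This event depends on finitely many sites, so the covered fraction tends to one along the subsequence. This contradiction proves the claim.

A regular layout with valid fillings has energy $O(M+N)$, which bounds $Z$ from below. Hence, for fixed $T$,
$$1-\pi(\mathcal C)\le R^{MN}\exp\{-\theta MN/T+O(M+N)\}.$$
We may take $T_0=\theta/(2\ln R)$. ∎

Call a site of a block *blind* if it lies in a step row other than the first, and has at least $r$ columns of its cell on each side. The window of a blind site lies inside the block.

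**Lemma 5:** For a block with fixed layout and a uniformly chosen valid filling,
$$\sum_{v\text{ blind}}\mathcal H(h_v\mid\mathbf h_{W_v})\ge(a_0-o(1))\,n_B$$
as $L\to\infty$ with the other parameters fixed, uniformly in the layout.

*Proof:* Fix a column of cells and a step row other than the first. Let $X$ be the content of the $L$ sites in their intersection, and let $Y$ be the content of the $s\times L$ rectangle just above these sites.

The top row of this rectangle is the previous step row, so all its rows carry identical data. By (c), $Y$ takes at most $|G|^{mL}q^{dL}$ values. On the other hand, $(X,Y)$ reveals a word and the increment of each of the $m$ runs, and so determines the filling. Lemmas 2 and 3 give
$$\mathcal H(X\mid Y)\ge m(L-2\lambda)\ln(|G|q^d)-\ln(|G|^{mL}q^{dL})=(m-1)dL\ln q-O(\ln L).$$

Expand $\mathcal H(X\mid Y)$ by the chain rule, from left to right. The term of a blind site $v$ conditions on a set containing $W_v$, so it is at most $\mathcal H(h_v\mid\mathbf h_{W_v})$. The other $2r$ terms total at most $2r\ln R$. Summing over the $(n-1)m$ choices of row and column, and comparing with (9), proves the lemma. ∎

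*Proof of Theorem 1:* Let $R\ge R_0$ and $0<a<a_0$. Put $\varepsilon=(a_0-a)/7$ and $\eta=\varepsilon/\ln R$, and note that $a_0\le\ln R$.

We first count $\mathcal C$. There are at most $MN/n_B$ perfect blocks, so their positions can be chosen in at most $(en_B)^{MN/n_B}$ ways. Each has $e^{O(L)}$ possible contents, since its layout is determined by its first row and column, and its fillings are counted by Lemmas 2 and 3. The uncovered sites contribute a factor of at most $R^{\eta MN}$. As $n_B\ge L^2$, all sufficiently large $L$ satisfy
$$|\mathcal C|\le e^{2\varepsilon MN}.\tag{13}$$
Fix such an $L$ for which the sum in Lemma 5 is at least $(a_0-\varepsilon)n_B$. Then take $\Omega$ and $T_0$ from Lemma 4, and let $T\le T_0$.

For any $P\in\Delta_{r,s}$ and each perfect block $B$, define
$$\xi_B=-\sum_{v\in B\text{ blind}}\ln\big[\tau_v(h_v\mid\mathbf h_{W_v})+\varepsilon/R\big].$$
All factors in (2) are at most one, so $-\ln P(\mathbf h)\ge\sum_B\xi_B$. Under the conditioning in (∗), the $\xi_B$ are independent, and are bounded by a constant that does not depend on $P$, $M$ or $N$. Since $(\tau_v+\varepsilon/R)/(1+\varepsilon)$ is a probability kernel, Gibbs' inequality and Lemma 5 show that each has conditional mean at least $(a_0-2\varepsilon)n_B$.

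The conditioning determines whether $\mathbf h\in\mathcal C$. On that event, the conditional mean of $\sum_B\xi_B$ is at least
$$(1-\eta)(a_0-2\varepsilon)MN\ge(a_0-3\varepsilon)MN.$$
Let $\Gamma=\{\mathbf h\in\mathcal C:P(\mathbf h)\le e^{-(a_0-4\varepsilon)MN}\}$. Hoeffding's inequality, Lemma 4 and (13) now give, uniformly in $P$,
$$\pi(\Gamma)\to1,\qquad P(\Gamma)\le e^{-(a_0-6\varepsilon)MN}=e^{-(a+\varepsilon)MN}.\tag{14}$$

By the Cauchy–Schwarz inequality, $\sum_{\mathbf h}\pi(\mathbf h)^2/P(\mathbf h)\ge\pi(\Gamma)^2/P(\Gamma)$, which proves (i).

For (ii), we use the standard truncation argument [12]. If $K\le e^{aMN}$, the probability that some sample falls in $\Gamma$ is at most $e^{-\varepsilon MN}$. The samples outside $\Gamma$ contribute to $Z_P(K)/Z$ a nonnegative amount with mean $1-\pi(\Gamma)\to0$. Markov's inequality proves (ii).

It remains to choose the parameters in (9). For $d=m$ and $q=2^m$, we have
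$$\ln R_0=m^3\ln2+O(m^2),\qquad sa_0=m^3\ln2-O(m^2).$$
Taking the largest $m$ with $R_0\le R$ gives $sa_0>\ln R-C(\ln R)^{2/3}$ for an absolute constant $C$. We enlarge $C$ so that the right side is negative whenever no $m\ge2$ is available. Finally, $m=2$, $d=1$ and $q=2$ give $R_0=27\cdot2^{30}<2^{35}$ and $sa_0=\frac12\ln2>\frac13$. ∎

Because (14) is uniform in $P$, the proof of (ii) also applies when each sample has its own proposal in $\Delta_{r,s}$, chosen from the earlier samples and used in its weight in (3). Note also that $\chi$ does not depend on $r$ or $s$. Once $R$, $m$, $d$ and $q$ are fixed, all our examples lie in one exponential family, whose five sufficient statistics are the sums of $\gamma$, $\gamma\rho$, $\gamma'$, $\gamma'\rho'$ and $\chi$.

## 6. CONCLUSIONS

For large alphabets, we have determined how much the MC-GRF method can gain in the worst case from wider windows. With $s$ previous rows, the limiting exponent is $(1-o(1))(\ln R)/s$. With one previous row, no finite width improves on exhaustive summation to leading order, although the untruncated row gives an exact sampler. An exponent tending to zero for all models requires a window that also grows in depth.

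The lower bound concerns raster-scan importance sampling, and uses specially constructed fields with large alphabets at low temperatures. It does not contradict the experiments of [1], [2]. Whether the limit in (4) is positive for binary images remains open.
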